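# SECOND-ORDER $L_1$-LARGE DEVIATIONS AND ISOPERIMETRY FOR THE KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

The $L_1$-error of a regular delta-sequence density estimator is known to exceed $\lambda$ with probability $\exp\{-ng(\lambda)+o(n)\}$, where $g$ depends neither on the density nor on the method. We find the next term for the kernel estimator on $\mathbf R^d$ with bandwidth $h$. Suppose that the kernel is regular, even and nonnegative with a finite first moment, that the density $f$ has an integrable gradient, and that $h$ is not too small. Then the exponent is $-ng(\lambda)-nhI(f)+o(nh)$, where $I(f)$ is the value of an isoperimetric problem with weight $f$ and an explicit surface tension. Given a large error, the estimator satisfies a large deviation principle at speed $nh$, and its limit shapes are determined by the isoperimetric sets. Under a doubling assumption on $f$, our bandwidth condition is also necessary. We treat the worst case over a compact class of densities as well, and we expand the $P$-value of the minimum distance test of a compact convex hypothesis.

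*AMS subject classifications:* Primary 60F10, 62G07; secondary 62G10, 49Q20.

*Keywords and phrases:* Bahadur slope, composite hypothesis, isoperimetry, kernel estimator, $L_1$-distance, surface-order large deviations.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbf R^d$ with common density $f$ and empirical measure $\Lambda_n$. Given a probability density $K$ and a bandwidth $h=h_n$, put $K_h(x)=h^{-d}K(x/h)$. The estimator associated with the delta-sequence $K_h(x-u)$ is
$$f_n(x)=K_h*\Lambda_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$
We write $\|\cdot\|$ for the $L_1$-norm, and we assume throughout that
$$h\to0,\qquad nh^d\to\infty,\qquad nh/\log n\to\infty. \tag{1.1}$$

Devroye [8] showed that the tail of $\|f_n-f\|$ is exponentially small. Louani [17] found the exponent,
$$\log P_f(\|f_n-f\|>\lambda)=-ng(\lambda)+o(n), \tag{1.2}$$
with $g$ defined in (1.3) below. Beirlant, Devroye, Györfi and Vajda [4] obtained the same exponent for partitions, and Lei, Wu and Xie [16] studied large deviations of $f_n$ in $L_1(\mathbf R^d)$. Louani [18] considered classes of densities. Berrahou and Louani [5] extended (1.2) to regular delta-sequences, uniformly over such classes, in order to compare tests of composite hypotheses in the sense of Bahadur [3]. For moderate deviations, see Gao [14] and Zaitsev [21].

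The universality of $g$ limits what (1.2) can say. It ranks neither the methods nor the densities, and the resulting tests all have the same Bahadur slope. It also does not tell where the estimator is wrong when its error is large.

In this paper we show that these questions are decided at order $nh$, by an isoperimetric problem. The cheapest way to produce an error $\lambda$ is to put too many observations in a set $A$ of a certain probability $a$. At order $n$, all sets of that probability have the same cost. But the kernel blurs the boundary of $A$, and the part of the error lost there must be made up. This costs $nh$ times a weighted perimeter of $A$, so the sets of least perimeter dominate. For a Gaussian density they are half-spaces. To our knowledge, neither the second term in (1.2) nor the conditional shape of $f_n$ has been identified in the literature.

The mechanism resembles the Wulff construction in statistical mechanics; see Dobrushin, Kotecký and Shlosman [10] and, for Kac potentials, Alberti, Bellettini, Cassandro and Presutti [1]. Our upper bound borrows from that field Peierls' idea of counting interfaces. The usual discretization of $f_n$ loses $\varepsilon n$ in the exponent, which is too much here. We use a three-valued discretization whose error and entropy can both be charged to the interface. On the analytic side, limits of convolution energies were studied by Esedoğlu and Otto [12] and by Eleuteri, Lussardi and Torricelli [11]. Our Lemmas 3.2 and 3.3 are weighted and averaged relatives of a theorem of Kiderlen and Rataj [15] on dilations by finite sets, and we prove them directly.

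We now fix the notation. Let $0<\lambda<2$. Then
$$g(\lambda)=\min_{0<a<1-\lambda/2}\Big\{b\log\frac ba+(1-b)\log\frac{1-b}{1-a}\Big\},\qquad b=a+\frac\lambda2. \tag{1.3}$$
The expression in braces is strictly convex in $a$, and its derivative runs from $-\infty$ to $+\infty$. From now on $a$ is the minimizer, $b=a+\lambda/2$, and
$$\alpha=\frac ba,\qquad \beta=\frac{1-b}{1-a},\qquad t=\log\frac\alpha\beta .$$
The vanishing of the derivative reads $t=\alpha-\beta$. Hence $\beta<1<\alpha$ and
$$\beta e^t=\beta+t=\alpha,\qquad \beta+ta=1,\qquad g(\lambda)=\log\beta+tb. \tag{1.4}$$
For a Borel set $A$, write
$$f[A]=\int_Af,\qquad f^A=f\,(\alpha\mathbb 1_A+\beta\mathbb 1_{A^c}).$$
If $f[A]=a$, then $f^A$ is a density at distance $\lambda$ from $f$.

Suppose that $K$ is even and has a finite first moment. Let $Y_1,Y_2,\dots$ be independent with density $K$. Let $N$ be independent of them, with the Poisson law of parameter $t$ conditioned to be positive. The *surface tension* is the norm
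$$\sigma(\nu)=t\,E\max_{i\le N}\langle Y_i,\nu\rangle,\qquad \nu\in\mathbf R^d. \tag{1.5}$$
It is the support function of a symmetric convex body $\mathcal W$. For a density $f$ in the Sobolev space $W^{1,1}=W^{1,1}(\mathbf R^d)$, define
$$\operatorname{Per}_f(A)=\sup\Big\{\int_A\operatorname{div}(f\xi):\ \xi\in C^1_c(\mathbf R^d,\mathcal W)\Big\},\qquad I(f)=\inf_{f[A]=a}\operatorname{Per}_f(A).$$
When $f$ and $A$ are smooth, $\operatorname{Per}_f(A)=\int_{\partial A}\sigma(\nu)f\,d\mathcal H^{d-1}$, where $\nu$ is the outer normal.

## 2. Results

Let $\Theta$ be a nonempty class of densities, possibly a single one. Put
$$\omega^\varepsilon(y)=\sup_{|z|_\infty<\varepsilon}|K(y+z)-K(y)|,\qquad \rho_\varepsilon=\int(1+|y|)\,\omega^\varepsilon(y)\,dy .$$
We use the following hypotheses.

**(H₁)** $K$ is a bounded even probability density with a finite first moment. It is bounded away from zero near the origin, and $\rho_\varepsilon\to0$ as $\varepsilon\to0$.

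**(H₂)** $\Theta$ is compact in $W^{1,1}$.

**(H₃)** For every $c>0$, $\ \sup_{f\in\Theta}\int f\,e^{-cnh^df}=o(h)$.

Our main result is the following expansion.

**Theorem 2.1** *Under (H₁)–(H₃), for every $0<\lambda<2$,*
$$\sup_{f\in\Theta}\log P_f(\|f_n-f\|>\lambda)=-ng(\lambda)-nh\inf_{f\in\Theta}I(f)+o(nh). \tag{2.1}$$

The second theorem describes how a large error occurs.

**Theorem 2.2** *Assume (H₁)–(H₃) with $\Theta=\{f\}$. Conditionally on $\|f_n-f\|>\lambda$, the estimator $f_n$ satisfies the large deviation principle in the norm topology of $L_1$, with speed $nh$ and good rate function*
$$R(q)=\begin{cases}\operatorname{Per}_f(A)-I(f)&\text{if }q=f^A\text{ with }f[A]=a,\\ +\infty&\text{otherwise.}\end{cases}$$
*In particular, let $\mathcal M=\{f^A: f[A]=a,\ \operatorname{Per}_f(A)=I(f)\}$. For every $r>0$ there is $c>0$ such that, for large $n$,*
$$P_f\big(\operatorname{dist}(f_n,\mathcal M)\ge r\ \big|\ \|f_n-f\|>\lambda\big)\le e^{-cnh}.$$

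**Remark 2.1** The infimum $I(f)$ is finite and attained. It is positive if $f$ is continuous and $\{f>0\}$ is connected. This is checked at the beginning of Section 3.

The new term distinguishes between densities and between methods. Let $\gamma$ and $\Phi$ be the standard normal density and distribution function.

**Corollary 2.1** *Assume (H₁)–(H₃) with $\Theta=\{f\}$.*

*(i) If $f$ is Gaussian with covariance matrix $\Sigma$, then*
$$I(f)=\gamma(\Phi^{-1}(a))\min_{\nu\ne0}\frac{\sigma(\nu)}{\langle\Sigma\nu,\nu\rangle^{1/2}} .$$
*The optimal sets are the half-spaces of probability $a$ whose normal attains this minimum.*

*(ii) The histogram $\tilde f_n$ on the cubic grid of mesh $h$ satisfies*
$$P_f(\|\tilde f_n-f\|>\lambda)\ge e^{nh(I(f)+o(1))}\,P_f(\|f_n-f\|>\lambda).$$

*(iii) Let $d=1$. Among kernels satisfying (H₁) with a prescribed finite variance, $I(f)$ is maximized, whatever $f$, by a dilate of*
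$$K^*(y)=\frac1{t\sqrt{1+y^2}}\,\mathbb 1_{\{|y|\le\sinh(t/2)\}}.$$

For a Gaussian density and a radial kernel, a large error therefore splits the space along a hyperplane orthogonal to a first principal axis.

### Discussion of the conditions

Condition (H₁) holds for every even density that is continuous almost everywhere, bounded away from zero near $0$, and at most $C(1+|y|)^{-d-1-\delta}$ for some $\delta>0$. This covers the uniform, Epanechnikov and Gaussian kernels. Signed delta-sequences and the Fejér kernel are not covered.

Condition (H₂) holds for the closure of any tight family of densities whose derivatives up to order two are bounded in $L_1$. Densities with jumps are excluded.

The integral in (H₃) is essentially the expected mass of the region that has no observation within a distance of order $h$. Since $xe^{-\theta x}\le(x/\theta)^{1/2}$, condition (H₃) holds when $\sup_\Theta\int\sqrt f<\infty$ and $nh^{d+2}\to\infty$. This includes the usual choice $h\asymp n^{-1/(d+4)}$. The next result shows that the condition is sharp. Put $\Psi_f(x)=f[\{f\le x\}]$.

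**Proposition 2.1** *Assume (1.1) and (H₁), and let $\Theta=\{f\}$ with $f\in W^{1,1}$. There is $c_0=c_0(K,\lambda)>0$ such that (2.1) implies $\Psi_f(c_0/(nh^d))=o(h)$. If moreover $\Psi_f(2x)\le D\Psi_f(x)$ for some $D$ and all $x>0$, then*
$$(2.1)\iff(\mathrm H_3)\iff\Psi_f\big(1/(nh^d)\big)=o(h).$$

For a Gaussian density, $\Psi_f(x)\asymp x(\log(1/x))^{d/2-1}$ as $x\to0$. So (2.1) holds if and only if $nh^{d+1}(\log n)^{1-d/2}\to\infty$.

### Application

To test the hypothesis $f\in\Theta$, Berrahou and Louani [5] use the statistic
$$V_n=\inf_{p\in\Theta}\|f_n-p\|.$$
Their computation of its slope replaces $V_n$ by $\|f_n-f\|$ under the hypothesis. In general one only has $V_n\le\|f_n-f\|$, and the difference matters at order $nh$. The relevant constant is
$$J(\Theta)=\inf\Big\{\operatorname{Per}_f(A):\ f\in\Theta,\ \ f[A]=\max_{p\in\Theta}p[A]=a\Big\}.$$

**Theorem 2.3** *Assume (H₁)–(H₃). Then $J(\Theta)<\infty$. If $\Theta$ is convex, then for every $s\in\mathbf R$,*
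$$\sup_{f\in\Theta}\log P_f(V_n>\lambda+2sh)=-ng(\lambda)-nh\big(J(\Theta)+ts\big)+o(nh). \tag{2.2}$$
*Without convexity, the inequality $\ge$ in (2.2) still holds.*

The $P$-value $L_n$ is the function $x\mapsto\sup_{f\in\Theta}P_f(V_n>x)$ evaluated at the observed value of $V_n$.

**Corollary 2.2** *Assume (H₁)–(H₃), with $\Theta$ convex and $nh^{d+2}\to\infty$. Let the observations have a density $q\in W^{1,1}$ with $\lambda=\operatorname{dist}(q,\Theta)\in(0,2)$. Suppose that $q$ and $K$ have a finite moment of some order greater than $d$. Then, almost surely,*
$$\log L_n=-ng(\lambda)-nhJ(\Theta)+o(nh).$$

**Remark 2.2** The constants in (2.1) and (2.2) can be far apart. Let $d=1$, and let $\Theta$ consist of the mixtures of $\gamma(\cdot-m)$ and $\gamma(\cdot+m)$. If $f[A]=\max_\Theta p[A]=a$, then every component present in $f$ gives mass $a$ to $A$. So Corollary 2.1(i) gives $J(\Theta)=\sigma(1)\gamma(\Phi^{-1}(a))$ for every $m$. On the other hand, the choice $A=(0,\infty)$ shows that $\inf_\Theta I(f)\le\sigma(1)\gamma(m)$ for large $m$.

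## 3. Proofs

We first collect some standard facts about Sobolev and $BV$ functions; see [2].

For $v\in W^{1,1}$ we have $\|v(\cdot-y)-v\|\le|y|\,\|\nabla v\|$ and
$$\|v(\cdot-y)-v+\langle y,\nabla v\rangle\|\le|y|\sup_{|z|\le|y|}\|\nabla v(\cdot-z)-\nabla v\|.$$
By dominated convergence, for every integrable random vector $Y$,
$$E\|v(\cdot-hY)-v+h\langle Y,\nabla v\rangle\|=o(h), \tag{3.1}$$
uniformly on compact subsets of $W^{1,1}$. Since $K$ is even, this gives $\sup_{p\in\Theta}\|K_h*p-p\|=o(h)$.

Next, $\nabla f=0$ almost everywhere on $\{f=0\}$. Hence, if $p_n\to f$ in $W^{1,1}$, $0\le u_n\le1$ and $\int|u_n-\mathbb 1_A|f\to0$, then
$$\int u_n\operatorname{div}(p_n\xi)\to\int_A\operatorname{div}(f\xi)\qquad\text{for all }\xi\in C_c^1 . \tag{3.2}$$
In particular, $\operatorname{Per}_f(A)$ is a lower semicontinuous function of $f\mathbb 1_A\in L_1$.

If $\operatorname{Per}_f(A)<\infty$, the Riesz theorem gives a finite measure $\mu$ and a unit vector field $\nu$ such that
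$$D(f\mathbb 1_A)=\mathbb 1_A\nabla f\,dx-\nu\,d\mu,\qquad \operatorname{Per}_f(A)=\sup_\xi\int\langle\xi,\nu\rangle\,d\mu=\int\sigma(\nu)\,d\mu . \tag{3.3}$$

A sequence that is bounded in $BV$ and dominated by an $L_1$-convergent sequence is relatively compact in $L_1$. So the sets
$$\{f\mathbb 1_A:\ f[A]=a,\ \operatorname{Per}_f(A)\le M\},\qquad M<\infty, \tag{3.4}$$
are compact. Half-spaces have finite perimeter, because the integral of $f$ over a hyperplane is at most $\|\nabla f\|$. Thus $I(f)$ is finite and attained. If $f$ is continuous and $\operatorname{Per}_f(A)=0$, then (3.3) and the quotient rule give $D\mathbb 1_A=0$ on $\{f>0\}$. When that set is connected, this contradicts $f[A]=a$. Remark 2.1 follows.

The link with probability goes through the function and the energy
$$G(x)=\beta+tx-\beta e^{tx},\qquad \mathcal E_p(u)=\int G(K_h*u)\,p\qquad(0\le u\le1).$$
By (1.4), $G$ is strictly concave, $G(0)=G(1)=0$, and $G(x)=t(x-Ex^N)$. Since $K$ is even,
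$$G(K_h*u(x))=t\,E\Big[u(x+hY_1)-\prod_{i\le N}u(x+hY_i)\Big]. \tag{3.5}$$
Also $\int(K_h*u)p=\int u\,(K_h*p)$. So (1.4) and (3.1) give, uniformly in $u$ and in $p\in\Theta$,
$$\int\beta e^{tK_h*u}p=1+t\Big(\int up-a\Big)-\mathcal E_p(u)+o(h). \tag{3.6}$$

The five lemmas below assume (H₁). They remain valid along any subsequence of the integers.

**Lemma 3.1** *If densities $q_n$ converge to $q$ in $L_1$ and $r>0$, then $P_{q_n}(\|f_n-q\|>r)\le e^{-nr^2/8}$ for large $n$.*

**Proof.** Since $h\to0$ and $nh^d\to\infty$, we have $E_q\|f_n-q\|\to0$ by [8]. Changing one observation changes $\|f_n-q\|$ by at most $2/n$. A maximal coupling of the observations therefore gives
$$E_{q_n}\|f_n-q\|\le E_q\|f_n-q\|+\|q_n-q\|\to0 .$$
As in [9], McDiarmid's inequality [19] shows that $\|f_n-q\|$ exceeds its mean by $x$ with probability at most $e^{-nx^2/2}$. Take $x=r/2$. ∎

**Lemma 3.2** *Let densities $p_n$ converge to $f$ in $W^{1,1}$, and let $0\le u_n\le1$ satisfy $\int|u_n-\mathbb 1_A|f\to0$. Then*
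$$\liminf h^{-1}\mathcal E_{p_n}(u_n)\ge\operatorname{Per}_f(A).$$

**Proof.** Call a random vector $Y^*$ a selection if $Y^*\in\{Y_1,\dots,Y_N\}$ almost surely. By (1.5), the set of vectors $tEY^*$ has support function $\sigma$, so its closed convex hull is $\mathcal W$.

Fix $\xi\in C^1_c(\mathbf R^d,\mathcal W)$ and $0<\theta<1$. There are finitely many selections $Y_j^*$ such that $\theta\mathcal W$ lies in the interior of the convex hull of the points $w_j=tEY^*_j$. The map
$$y\mapsto\sum_jw_je^{\langle y,w_j\rangle}\Big/\sum_je^{\langle y,w_j\rangle}$$
is the mean map of an exponential family, and so is a diffeomorphism of $\mathbf R^d$ onto that interior. Composing its inverse with $\theta\xi$ gives $C^1$ functions $\chi_j\ge0$, with bounded gradients, such that $\sum_j\chi_j=1$ and $\sum_j\chi_jw_j=\theta\xi$.

The product in (3.5) is at most $u(x+hY_j^*)$ for each $j$. Therefore
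$$\begin{aligned}\mathcal E_{p_n}(u_n)&\ge t\sum_jE\int(\chi_jp_n)(x)\,[u_n(x+hY_1)-u_n(x+hY_j^*)]\,dx\\
&=t\sum_jE\int u_n(x)\,[(\chi_jp_n)(x-hY_1)-(\chi_jp_n)(x-hY_j^*)]\,dx\\
&=h\sum_j\int u_n\langle w_j,\nabla(\chi_jp_n)\rangle+o(h)\\
&=h\theta\int u_n\operatorname{div}(p_n\xi)+o(h),\end{aligned}$$
where we used (3.1) and $EY_1=0$. Apply (3.2), let $\theta\to1$, and take the supremum over $\xi$. ∎

**Lemma 3.3** *If $f\in W^{1,1}$ and $\operatorname{Per}_f(A)<\infty$, then*
$$\int|K_h*\mathbb 1_A-\mathbb 1_A|\,f=O(h),\qquad h^{-1}\mathcal E_f(\mathbb 1_A)\to\operatorname{Per}_f(A).$$

**Proof.** Put $u=\mathbb 1_A$ and $w=fu\in BV$, and write $v_y=v(\cdot+hy)$ for any function $v$. The identity $fu_y=w_y-(f_y-f)u_y$ gives
$$\int f\,|u_y-u|\le h|y|\,\big(|Dw|(\mathbf R^d)+\|\nabla f\|\big). \tag{3.7}$$
This proves the first assertion.

For fixed $y$ and $z$, the same identity gives, in $L_1$,
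$$h^{-1}f(u_y-u_z)=h^{-1}(w_y-w_z)-u\langle y-z,\nabla f\rangle+o(1).$$
The measure $h^{-1}(w_y-w_z)\,dx$ is an average of translates of $\langle y-z,Dw\rangle$ by vectors of length $O(h)$. Split $Dw$ as in (3.3). The translates of the first part converge in $L_1$ to $u\langle y-z,\nabla f\rangle$. Thus, up to $o(1)$ in total variation, $h^{-1}f(u_y-u_z)\,dx$ is an average of small translates of $\langle z-y,\nu\rangle\,d\mu$. For every bounded continuous $\chi\ge0$, it follows that
$$\limsup h^{-1}\int\chi f\,(u_y-u_z)^+\le\int\chi\,\langle z-y,\nu\rangle^+d\mu. \tag{3.8}$$

Now fix $y_1,\dots,y_k$. For every $j\le k$,
$$u_{y_1}-\min_iu_{y_i}\le(u_{y_1}-u_{y_j})^++\sum_i(u_{y_j}-u_{y_i})^+ .$$
If $(\chi_j)_{j\le k}$ is a continuous partition of unity, (3.8) then gives
$$\limsup h^{-1}\int f\,\big(u_{y_1}-\min_iu_{y_i}\big)\le\sum_j\int\chi_j\,c_j(\nu)\,d\mu,$$
where
$$c_j(\nu)=\langle y_j-y_1,\nu\rangle^++\sum_i\langle y_i-y_j,\nu\rangle^+ .$$
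If $j$ maximizes $\langle y_j,\nu\rangle$, then $c_j(\nu)=\max_i\langle y_i-y_1,\nu\rangle$. Continuous partitions of unity approximate every Borel partition in $L_1(\mu)$. So the upper limit is at most $\int\max_i\langle y_i-y_1,\nu\rangle\,d\mu$.

Since $u$ is an indicator, the product in (3.5) is a minimum. We average over $(N,Y_1,\dots,Y_N)$, using (3.7) for domination, and obtain
$$\limsup h^{-1}\mathcal E_f(u)\le\int\sigma(\nu)\,d\mu=\operatorname{Per}_f(A).$$
Lemma 3.2 gives the reverse inequality. ∎

**Lemma 3.4** *Let $f[A]=a$ and $b_n=b+O(h)$. Let $0\le\phi_n\le1$ satisfy $\int|\phi_n-\mathbb 1_A|f=O(h)$, and put $Z_n=\int\beta e^{t\phi_n}f$. Then, for every $r>0$,*
$$\log P_f\big(\Lambda_n(\phi_n)>b_n,\ \|f_n-f^A\|\le r\big)\ge-ng(\lambda)-nt(b_n-b)+n(Z_n-1)+o(nh).$$

**Proof.** Put $\ell_n(\theta)=\log\int e^{\theta\phi_n}f$ and $\ell(\theta)=\log(1-a+ae^\theta)$. On $[0,2t]$, the function $\ell_n-\ell$ and its first two derivatives are $O(h)$. Moreover $\ell'(t)=b$ and $\ell''>0$. So there is $t_n=t+O(h)$ with $\ell_n'(t_n)=b_n$. Since $Z_n=1+O(h)$, (1.4) gives
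$$\ell_n(t_n)-t_nb_n=\ell_n(t)-tb_n+O(h^2)=-g(\lambda)-t(b_n-b)+Z_n-1+O(h^2).$$

The densities $q_n=e^{t_n\phi_n-\ell_n(t_n)}f$ converge to $f^A$ in $L_1$. Under $q_n$, the variables $\phi_n(X_i)$ lie in $[0,1]$, have mean $b_n$, and have variance tending to $b(1-b)$. By the Berry–Esseen theorem [13], there is a constant $M$ such that the event
$$0<n(\Lambda_n(\phi_n)-b_n)\le M$$
has $P_{q_n}$-probability at least $2n^{-1/2}$ for large $n$. By Lemma 3.1, its intersection with $\{\|f_n-f^A\|\le r\}$ has probability at least $n^{-1/2}$. Changing the measure back to $P_f$, the probability in the statement is at least
$$n^{-1/2}\exp\{n(\ell_n(t_n)-t_nb_n)-t_nM\}.$$
Since $\log n=o(nh)$, the lemma follows. ∎

The last lemma contains all the upper bounds.

**Lemma 3.5** *Assume (H₁)–(H₃). Let $p_n\in\Theta$ converge to $f$ in $W^{1,1}$, and let $s\in\mathbf R$. Let $\mathcal C_n\subset L_1$ be closed sets, and put $\mathcal C=\{q:\liminf\operatorname{dist}(q,\mathcal C_n)=0\}$. Then*
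$$\limsup\frac1{nh}\Big[\log P_{p_n}\big(\|f_n-p_n\|>\lambda+2sh,\ f_n\in\mathcal C_n\big)+ng(\lambda)\Big]\le-ts-I_{\mathcal C},$$
*where $I_{\mathcal C}=\inf\{\operatorname{Per}_f(A):f[A]=a,\ f^A\in\mathcal C\}$.*

**Proof.** Write $p=p_n$ and $\mathcal E=\mathcal E_{p_n}$. Fix $\varepsilon>0$ so small that $\rho_\varepsilon\le1$ and $K\ge\kappa>0$ on $[-2\varepsilon,2\varepsilon]^d$. Below, $C$ denotes constants depending only on $d,K,\lambda,\Theta$. The terms $o(\cdot)$ refer to $n\to\infty$ with $\varepsilon$ fixed, and they are uniform in the function $u$.

*Step 1. Discretization.* Partition $\mathbf R^d$ by a grid of half-open cubes $Q$ of side $\varepsilon h$. Let $\bar p$ be equal on each cube to the average of $p$ there. Then $\|p-\bar p\|\le C\varepsilon h$. Adding up the jumps of $\bar p$ across faces gives
$$|D\bar p|(\mathbf R^d)\le\sum_{j\le d}(\varepsilon h)^{-1}\|p(\cdot+\varepsilon he_j)-p\|\le C.$$
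The function $x\mapsto xe^{-\theta x}$ is 1-Lipschitz on $[0,\infty)$ for every $\theta>0$. So (H₃) gives, for each fixed $c>0$,
$$\sum_Qp[Q]\,e^{-cnp[Q]}=\int\bar p\,e^{-c\varepsilon^dnh^d\bar p}\le C\varepsilon h+o(h), \tag{3.9}$$
where $C$ does not depend on $c$.

Call $Q$ *heavy* if $np[Q]\ge1$, and *light* otherwise. There are at most $n$ heavy cubes. By (3.9) with $c=1$, the union $B$ of the light cubes satisfies $p[B]\le C\varepsilon h+o(h)$.

Let $\mathcal U$ be the finite set of functions with values in $\{0,\frac12,1\}$ that are constant on each cube and equal to $1$ on $B$. For $u\in\mathcal U$, put
$$S_u=\{u=\tfrac12\},\qquad\phi_u=K_h*u+\tfrac12\,\omega^\varepsilon_h*\mathbb 1_{S_u},$$
where $\omega_h^\varepsilon=h^{-d}\omega^\varepsilon(\cdot/h)$. We claim that, for every sample,
$$\tfrac12\|f_n-p\|\le\max_{u\in\mathcal U}\Big\{\Lambda_n(\phi_u)-\int up\Big\}+r_n, \tag{3.10}$$
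where $r_n=\|p-\bar p\|+p[B]\le C\varepsilon h+o(h)$.

To see this, define $u$ on a heavy cube $Q$ as follows. Take $u=1$ if $f_n\ge\bar p$ on $Q$, take $u=0$ if $f_n<\bar p$ on $Q$, and take $u=\frac12$ otherwise. In the last case, $|f_n-\bar p|(x)\le\omega_h^\varepsilon*\Lambda_n(x)$ for all $x\in Q$. On light cubes we use $(f_n-\bar p)^+\le f_n$. Altogether,
$$(f_n-\bar p)^+\le u\,(f_n-\bar p)+\tfrac12\mathbb 1_{S_u}\,(\omega_h^\varepsilon*\Lambda_n)+\bar p\,\mathbb 1_B .$$
We integrate, using that $K$ and $\omega^\varepsilon$ are even and that $\frac12\|f_n-p\|=\int(f_n-p)^+$. This gives (3.10).

*Step 2. The cost of one function $u$.* By concavity, $G(K_h*u)\ge K_h*G(u)=G(\frac12)\,K_h*\mathbb 1_{S_u}$. Hence
$$p[S_u]\le C\mathcal E(u)+o(h),\qquad \int(\omega_h^\varepsilon*\mathbb 1_{S_u})\,p\le\rho_\varepsilon\big(p[S_u]+Ch\big). \tag{3.11}$$
The second bound follows from $\int_{S_u}p(\cdot-hy)\le p[S_u]+h|y|\,\|\nabla p\|$.

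Put
$$Z_u=\int\beta e^{t\phi_u}p,\qquad q_u=\frac{\beta e^{t\phi_u}p}{Z_u},\qquad z_u=t\Big(\int up-a\Big).$$
Since $0\le\phi_u\le2$, (3.6) and (3.11) give
$$Z_u-1-z_u\le-(1-C\rho_\varepsilon)\mathcal E(u)+C\rho_\varepsilon h+o(h). \tag{3.12}$$

Let $\pi_u$ be the $P_p$-probability that $f_n\in\mathcal C_n$ and
$$\Lambda_n(\phi_u)>\int up+\frac\lambda2+sh-r_n .$$
By (3.10), the probability in the statement is at most $\sum_u\pi_u$. The likelihood ratio of $P_p$ with respect to $P_{q_u}$ is $(Z_u/\beta)^ne^{-nt\Lambda_n(\phi_u)}$. Therefore, by (1.4),
$$\pi_u\le\exp\{-ng(\lambda)-ntsh+ntr_n+n(\log Z_u-z_u)\}\,P_{q_u}(f_n\in\mathcal C_n).$$
Let $\psi(x)=x-1-\log x\ge0$. Let $\eta=C_0(\varepsilon+\rho_\varepsilon)$, where $C_0$ is a sufficiently large constant, and suppose that $\varepsilon$ is so small that $\eta<\frac12$. Then (3.12) yields
$$\pi_u\le\exp\{-ng(\lambda)-ntsh+\eta nh+o(nh)\}\;e^{-\eta n\mathcal E(u)}\;e^{-nhD_n(u)}, \tag{3.13}$$
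where
$$D_n(u)=\frac1h\Big[(1-2\eta)\mathcal E(u)+\psi(Z_u)-\frac1n\log P_{q_u}(f_n\in\mathcal C_n)\Big].$$
Each of the three terms of $D_n(u)$ is nonnegative.

*Step 3. Counting interfaces.* Let $\partial u$ be the set of cubes $Q$ that share a face with a cube $Q'$ on which $u$ takes a different value. One of the two values is at least $\frac12$, and the other is at most $\frac12$. Also $K_h(x-y)\ge\kappa h^{-d}$ for $x\in Q$ and $y\in Q\cup Q'$. So $K_h*u$ lies in $[\kappa\varepsilon^d/2,\,1-\kappa\varepsilon^d/2]$ on $Q$. Consequently there is $c_\varepsilon>0$ such that
$$\mathcal E(u)\ge c_\varepsilon\sum_{Q\in\partial u}p[Q]. \tag{3.14}$$

The function $u$ is determined by the heavy cubes of $\partial u$ and its values on them. Indeed, start from any heavy cube and move in the direction $e_1$. The value of $u$ stays the same up to and including the first cube that is light or belongs to $\partial u$.

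Using (3.14), the bound $1\le np[Q]$ on heavy cubes, and (3.9) with $c=\eta c_\varepsilon$, we get
$$\begin{aligned}\sum_{u\in\mathcal U}e^{-\eta n\mathcal E(u)}&\le\prod_{Q\text{ heavy}}\big(1+3e^{-\eta c_\varepsilon np[Q]}\big)\\&\le\exp\Big\{3n\sum_Qp[Q]e^{-\eta c_\varepsilon np[Q]}\Big\}\le e^{\eta nh+o(nh)}.\end{aligned}$$
By (3.13), the upper limit in the statement is therefore at most
$$-ts+2\eta-\liminf_n\min_{u\in\mathcal U}D_n(u). \tag{3.15}$$

*Step 4. Passage to the limit.* We claim that
$$\liminf_n\min_uD_n(u)\ge(1-2\eta)I_{\mathcal C}.$$
We may assume that this lower limit is finite and that it is attained along a subsequence, with minimizers $u_n$. Then $\mathcal E(u_n)=O(h)$ and $Z_{u_n}\to1$.

Adding up the jumps across faces and using (3.14), we find
$$|D(\bar pu_n)|(\mathbf R^d)\le|D\bar p|(\mathbf R^d)+\frac{2d}{\varepsilon h}\sum_{Q\in\partial u_n}p[Q]=O(1).$$
Moreover $0\le\bar pu_n\le\bar p$, and $\bar p\to f$ in $L_1$. So along a further subsequence $\bar pu_n$ converges in $L_1$, and hence so does $fu_n$. By (3.11), $\int u_n(1-u_n)f=\frac14f[S_{u_n}]\to0$. The limit is therefore $f\mathbb 1_A$ for some set $A$, that is, $\int|u_n-\mathbb 1_A|f\to0$.

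Next,
$$\int|K_h*u_n-\mathbb 1_A|\,f\le\int|u_n-\mathbb 1_A|\,(K_h*f)+\int|K_h*\mathbb 1_A-\mathbb 1_A|\,f\to0 .$$
Together with (3.11), this shows that $\beta e^{t\phi_{u_n}}p_n\to f^A$ in $L_1$. Since $Z_{u_n}\to1$, we get $\beta+tf[A]=1$, which means $f[A]=a$. We also get $q_{u_n}\to f^A$.

If $f^A\notin\mathcal C$, Lemma 3.1 would give $P_{q_{u_n}}(f_n\in\mathcal C_n)\le e^{-cn}$ for some $c>0$, and then $D_n(u_n)\to\infty$. So $f^A\in\mathcal C$. Lemma 3.2 now gives
$$\liminf h^{-1}\mathcal E(u_n)\ge\operatorname{Per}_f(A)\ge I_{\mathcal C},$$
which proves the claim. Insert the claim in (3.15) and let $\varepsilon\to0$. ∎

**Proof of Theorem 2.1.** *The lower bound.* Let $f\in\Theta$, $f[A]=a$ and $\operatorname{Per}_f(A)<\infty$. Take $\phi_n=K_h*\mathbb 1_A$, so that $\Lambda_n(\phi_n)=f_n[A]$. By (3.6) and Lemma 3.3, $Z_n=1-h\operatorname{Per}_f(A)+o(h)$. Lemma 3.4 gives, for all $s\in\mathbf R$ and $r>0$,
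$$\log P_f\big(f_n[A]>b+sh,\ \|f_n-f^A\|\le r\big)\ge-ng(\lambda)-nh\big(\operatorname{Per}_f(A)+ts\big)+o(nh). \tag{3.16}$$
For $s=0$, this event implies $\|f_n-f\|\ge2(f_n[A]-a)>\lambda$. It remains to optimize over $f$ and $A$.

*The upper bound.* Choose $p_n\in\Theta$ attaining the supremum in (2.1) to within $1$. By (H₂), every subsequence of $(p_n)$ has a further subsequence converging in $W^{1,1}$ to some $f\in\Theta$. Apply Lemma 3.5 along it, with $\mathcal C_n=L_1$ and $s=0$. ∎

**Proof of Theorem 2.2.** The rate function is good because the sets (3.4) are compact. Theorem 2.1 gives the probability of the conditioning event. For a closed set $\mathcal C$, the upper bound follows from Lemma 3.5 with $p_n=f$, $\mathcal C_n=\mathcal C$ and $s=0$. For an open set containing $f^A$, the lower bound follows from (3.16) with $s=0$ and $r$ small. Finally, a good rate function has a positive infimum on every closed set disjoint from its zero set, which here is $\mathcal M$. ∎

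**Proof of Corollary 2.1.** (i) We may assume that $f$ is centred. Let $\sigma_*$ be the minimum in the statement. Since $f$ is smooth and positive, a set with $\operatorname{Per}_f(A)<\infty$ has locally finite perimeter. If $\partial^*A$ is its reduced boundary, then
$$\operatorname{Per}_f(A)=\int_{\partial^*A}\sigma(\nu)f\,d\mathcal H^{d-1}\ge\sigma_*\int_{\partial^*A}\langle\Sigma\nu,\nu\rangle^{1/2}f\,d\mathcal H^{d-1}.$$
The last integral is the standard Gaussian perimeter of $\Sigma^{-1/2}A$. By the Gaussian isoperimetric inequality [6, 20], it is at least $\gamma(\Phi^{-1}(a))$, with equality exactly for half-spaces [7]. For a half-space, the displayed inequality is an equality exactly when its normal attains $\sigma_*$.

(ii) Let $A=\{x_1>r\}$ have probability $a$, and let $A_n$ be the nearest parallel half-space that is a union of cells. Then $f[A\triangle A_n]=O(h)$ and $\|\tilde f_n-f\|\ge2(\Lambda_n(A_n)-f[A_n])$. Apply Lemma 3.4 with $\phi_n=\mathbb 1_{A_n}$ and $b_n=f[A_n]+\lambda/2$. Here $Z_n-1=t(b_n-b)$, so
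$$\log P_f(\|\tilde f_n-f\|>\lambda)\ge-ng(\lambda)+o(nh).$$
Compare this with (2.1).

(iii) For $d=1$, $I(f)$ is $\sigma(1)$ times a factor that does not depend on $K$. Let $F$ be the distribution function of $K$. Then $\max_{i\le N}Y_i$ has distribution function $\beta(e^{tF}-1)/t$. By the symmetry of $K$,
$$\sigma(1)=t\beta\int_0^1F^{-1}(x)e^{tx}\,dx=t\beta e^{t/2}\int_0^1F^{-1}(x)\sinh\big(t(x-\tfrac12)\big)\,dx .$$
The variance $\int_0^1(F^{-1})^2$ is fixed. By the Cauchy–Schwarz inequality, the maximum is attained when $F^{-1}(x)$ is a positive multiple of $\sinh(t(x-\frac12))$, which is the quantile function of $K^*$. ∎

**Proof of Proposition 2.1.** Choose $c_0>0$ such that $\kappa_0=\int\min(K,c_0)\le\beta/(2\alpha)$. Write $K=K'+K''$, where $K''=\min(K,c_0)$.

Suppose that $\Psi_f(c_0/(nh^d))\ge\delta h$ along a subsequence, for some $\delta>0$. Choose sets $B_n\subset\{nh^df\le c_0\}$ with $f[B_n]=\delta h$. The function $x\mapsto(x-c_0)^+$ is superadditive on $[0,\infty)$, so $(f_n-f)^+\ge K'_h*\Lambda_n$ on $B_n$.

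Let $A$ attain $I(f)$. Then
$$\tfrac12\|f_n-f\|\ge\int_{A\setminus B_n}(f_n-f)+\int_{B_n}K_h'*\Lambda_n=\Lambda_n(\phi_n)-a+f[A\cap B_n],$$
where
$$\phi_n=K_h*\mathbb 1_{A\setminus B_n}+K'_h*\mathbb 1_{B_n}=K_h*\mathbb 1_A+K_h*\mathbb 1_{B_n\setminus A}-K''_h*\mathbb 1_{B_n}.$$
The first expression shows that $0\le\phi_n\le1$. The second, with Lemma 3.3, shows that $\int|\phi_n-\mathbb 1_A|f=O(h)$.

We bound $Z_n$ from below by the convexity of the exponential, using $\beta\le\beta e^{tK_h*\mathbb 1_A}\le\alpha$. With (3.1), applied to the even kernels $K$ and $K''/\kappa_0$, this gives
$$Z_n\ge1-hI(f)+t\beta f[B_n\setminus A]-t\alpha\kappa_0f[B_n]+o(h).$$
Apply Lemma 3.4 with $b_n=b-f[A\cap B_n]$. Since $\beta<1$ and $\alpha\kappa_0\le\beta/2$, we obtain along the subsequence
$$\log P_f(\|f_n-f\|>\lambda)\ge-ng(\lambda)-nhI(f)+\tfrac12t\beta\delta\,nh+o(nh).$$
So (2.1) fails, and the first assertion is proved.

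Now assume the doubling condition, and put $x_n=1/(nh^d)$. Then $\Psi_f(c_0x_n)=o(h)$ implies $\Psi_f(x_n)=o(h)$. Splitting the integral over the dyadic levels of $f$ gives
$$\int fe^{-cnh^df}\le\Psi_f(x_n)\Big(1+\sum_{k\ge0}D^{k+1}e^{-c2^k}\Big).$$
So $\Psi_f(x_n)=o(h)$ implies (H₃). Finally, (H₃) implies (2.1) by Theorem 2.1. ∎

**Proof of Theorem 2.3.** By compactness of $\Theta$, the function $r\mapsto\max_{p\in\Theta}p[\{x_1>r\}]$ is continuous and decreases from $1$ to $0$. It therefore takes the value $a$. Half-spaces have finite perimeter, so $J(\Theta)<\infty$.

*The lower bound.* Let $(f,A)$ be admissible for $J(\Theta)$, with $\operatorname{Per}_f(A)<\infty$. Then $p[A]\le a$ for all $p\in\Theta$, so $V_n\ge2(f_n[A]-a)$. Apply (3.16) and optimize over $(f,A)$. Convexity is not used here.

*The upper bound.* Proceed as for Theorem 2.1, now with $\mathcal C_n=\{q:\operatorname{dist}(q,\Theta)\ge\lambda+2sh\}$ in Lemma 3.5. It suffices to show that, if $f\in\Theta$, $f[A]=a$ and $\operatorname{dist}(f^A,\Theta)\ge\lambda$, then $\operatorname{Per}_f(A)\ge J(\Theta)$.

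We may assume that $A\subset\{f>0\}$, since this changes neither $f^A$ nor the perimeter. Let $p\in\Theta$ and $0<\theta<1$. By convexity, $f+\theta(p-f)\in\Theta$. Since $\|f^A-f\|=\lambda$,
$$0\le\frac1\theta\int\Big[\big(f^A-f-\theta(p-f)\big)^+-(f^A-f)^+\Big].$$
The function $f^A-f$ is positive on $A$ and negative on $\{f>0\}\setminus A$, and the integrand vanishes on $\{f=0\}$. By dominated convergence, the right-hand side tends to $f[A]-p[A]$ as $\theta\to0$. Hence $p[A]\le a$ for every $p\in\Theta$, and $(f,A)$ is admissible for $J(\Theta)$. ∎

**Proof of Corollary 2.2.** Let $k>d$ be the order of the finite moments. We have $\operatorname{Var}f_n(x)\le(\sup K)(nh^d)^{-1}K_h*q(x)$. By the Cauchy–Schwarz inequality,
$$\Big(\int\sqrt{K_h*q}\Big)^2\le\int(1+|x|)^{-k}dx\int(1+|x|)^kK_h*q(x)\,dx=O(1).$$
Together with (3.1) and $nh^{d+2}\to\infty$, this gives
$$E_q\|f_n-q\|=O\big((nh^d)^{-1/2}\big)+o(h)=o(h).$$
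Moreover $nh^2\ge n^{d/(d+2)}$ for large $n$. McDiarmid's inequality and the Borel–Cantelli lemma then give $\|f_n-q\|=o(h)$ almost surely.

So, for every $s>0$, we have $\lambda-2sh\le V_n\le\lambda+2sh$ for all large $n$, almost surely. The function defining $L_n$ is nonincreasing. Apply Theorem 2.3 with $s$ and with $-s$, and let $s\to0$. ∎

## References

[1] ALBERTI, G., BELLETTINI, G., CASSANDRO, M. and PRESUTTI, E. (1996). Surface tension in Ising systems with Kac potentials. *J. Statist. Phys.* **82**, 743–796.

[2] AMBROSIO, L., FUSCO, N. and PALLARA, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press.

[3] BAHADUR, R.R. (1971). *Some Limit Theorems in Statistics.* SIAM, Philadelphia.

[4] BEIRLANT, J., DEVROYE, L., GYÖRFI, L. and VAJDA, I. (2001). Large deviations of divergence measures on partitions. *J. Statist. Plann. Inference* **93**, 1–16.

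[5] BERRAHOU, N. and LOUANI, D. (2005). Uniform $L_1$-large deviations for the delta-sequence method density estimator. *Annales de l'ISUP* **L** (3), 9–25.

[6] BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207–216.

[7] CARLEN, E.A. and KERCE, C. (2001). On the cases of equality in Bobkov's inequality and Gaussian rearrangement. *Calc. Var. Partial Differential Equations* **13**, 1–18.

[8] DEVROYE, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11**, 896–904.

[9] DEVROYE, L. (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics*, 31–44. Kluwer, Dordrecht.

[10] DOBRUSHIN, R., KOTECKÝ, R. and SHLOSMAN, S. (1992). *Wulff Construction: A Global Shape from Local Interaction.* American Mathematical Society.

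[11] ELEUTERI, M., LUSSARDI, L. and TORRICELLI, A. (2020). Asymptotic analysis of a family of non-local functionals on sets. arXiv:2008.13110.

[12] ESEDOĞLU, S. and OTTO, F. (2015). Threshold dynamics for networks with arbitrary surface tensions. *Comm. Pure Appl. Math.* **68**, 808–864.

[13] FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

[14] GAO, F. (2008). Moderate deviations and law of the iterated logarithm in $L_1(\mathbf R^d)$ for kernel density estimators. *Stochastic Process. Appl.* **118**, 452–473.

[15] KIDERLEN, M. and RATAJ, J. (2017). Dilation volumes of sets of finite perimeter. arXiv:1708.09191.

[16] LEI, L., WU, L. and XIE, B. (2003). Large deviations and deviation inequality for kernel density estimator in $L_1(\mathbf R^d)$-distance. In *Development of Modern Statistics and Related Topics*, 89–97. World Scientific.

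[17] LOUANI, D. (2000). Large deviations for the $L_1$-distance in kernel density estimation. *J. Statist. Plann. Inference* **90**, 177–182.

[18] LOUANI, D. (2005). Uniform $L_1$-distance large deviations in nonparametric density estimation. *Test* **14**, 75–98.

[19] McDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

[20] SUDAKOV, V.N. and TSIREL'SON, B.S. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* **9**, 9–18.

[21] ZAITSEV, A.YU. (2018). Moderate deviations for the $L_1$-norm of kernel density estimators. arXiv:1805.01770.
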